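\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{tikz}
\tikzset{> = stealth}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\mm}{\mathsf{m}}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ind}{ind}
\newcommand{\opt}{\mathrm{opt}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
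\newtheorem{example}[theorem]{Example}

\title{A dichotomy for approximating path uniform Shapley values on classes of lattices closed under sublattices and products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forr\'e and Jansma extend Shapley values to arbitrary hierarchies by splitting the synergy of each node among the roots in proportion to numbers of directed paths. On a lattice these are numbers of maximal chains, and the lattice can be exponentially larger than its description. For every class of finite lattices closed under sublattices and products, we determine the complexity of approximating these values when the lattice is given by a list of basic coalitions and the game by its non-zero synergies.

If the class consists of distributive lattices, the known approximation scheme for linear extensions applies. In every other such class, and for every fixed $0<\delta<1/2$, it is NP-hard to distinguish whether one of two players receives at least $1-\delta$ or at most $\delta$ in a unanimity game. For sublattices of $D^n$, with $D$ a fixed finite lattice, we also find the best polynomial-time approximation factor for the number of maximal chains, assuming $\mathrm{NP}\ne\mathrm{RP}$. It is $1+\varepsilon$ if $D$ is distributive, $2^{\Theta(n)}$ if $D$ is modular but not distributive, and $2^{\Theta(n\log n)}$ otherwise. The algorithm in the middle case extends an entropy bound of Kahn and Kim from posets to modular lattices.

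We further show that approximate counting is NP-hard for composition series of modules over $\F_2$ and for complete flags of flats of graphic matroids.
\end{abstract}

\section{Introduction}

A group of players, features or spins often achieves something that none of its subgroups accounts for. M\"obius inversion isolates this surplus, the \emph{synergy}, and a Shapley value hands it back to the individuals. Forr\'e and Jansma \cite{FJ} carry out both steps on an arbitrary hierarchy. Their axioms of linearity, weak elements and flat hierarchy single out the \emph{path uniform Shapley value}
\begin{align}
 \boxed{\Sh_r(v)=\sum_y s(r|y)\cdot w(y),\qquad s(r|y)=\frac{\pi(r,y)}{\pi(y)}.}\label{eq:shapley}
\end{align}
Here $w$ is the M\"obius transform of the value function $v$, the number of directed paths from the root $r$ to the node $y$ is $\pi(r,y)$, and $\pi(y)=\sum_r\pi(r,y)$. They observe that many hierarchies of interest are exponentially large, and they expect efficient approximations to be found.

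On the power set, the \emph{share} $s(r|y)$ of a member of $y$ is $1/|y|$, so a known synergy is trivial to distribute. On other hierarchies even this step is a counting problem. We determine its complexity for every \emph{closed class}, meaning a class of finite lattices closed under isomorphism, sublattices and finite products. Every class defined by lattice identities is closed.

\begin{figure}[t]
\centering
\begin{tikzpicture}[baseline=(current bounding box.center)]
 \node at (-1.6,1.2) {$N_5=$};
 \node (o) at (0,0) {$0$}; \node (a) at (-.7,.75) {$\alpha$};
 \node (c) at (-.7,1.65) {$\alpha'$}; \node (b) at (.7,1.2) {$\beta$};
 \node (t) at (0,2.4) {$1$};
 \path[->] (o) edge (a) (a) edge (c) (c) edge (t) (o) edge (b) (b) edge (t);
\end{tikzpicture}\qquad
\begin{tikzpicture}[baseline=(current bounding box.center)]
 \node at (-1.8,1.2) {$M_3=$};
 \node (o) at (0,0) {$0$}; \node (a) at (-.9,1.2) {$\alpha$};
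 \node (c) at (0,1.2) {$\gamma$}; \node (b) at (.9,1.2) {$\beta$};
 \node (t) at (0,2.4) {$1$};
 \path[->] (o) edge (a) (o) edge (b) (o) edge (c) (a) edge (t) (b) edge (t) (c) edge (t);
\end{tikzpicture}\qquad
\begin{tikzpicture}[baseline=(current bounding box.center)]
 \fill[blue!15] (1.4,0) rectangle (2.4,1.7);
 \draw[->] (0,0) -- (4,0) node[right] {time};
 \draw[very thick] (.4,1.3) node[left] {$I$} -- (2.4,1.3);
 \draw[very thick] (1.4,.6) -- (3.4,.6) node[right] {$J$};
 \node at (1.9,2) {$I\cap J$};
\end{tikzpicture}
\caption{\textbf{Left:} The two routes through the pentagon have different lengths. \textbf{Middle:} The three routes through the diamond have the same length. \textbf{Right:} If the step $\alpha$ is confined to a time window $I$ and the step $\beta$ to a window $J$, then the route through $\gamma$ is open only during $I\cap J$.}
\label{fig:tour}
\end{figure}

\paragraph{Guided tour via Figure~\ref{fig:tour}}
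On a lattice the roots are the atoms, and $s(r|y)$ is the probability that a uniformly random maximal chain from the bottom to $y$ starts with $r$. We read a chain as a schedule, in which every step occurs at some time in $(0,1)$. On a distributive lattice the only restrictions are precedences between steps. The schedules then fill a convex polytope and can be sampled. Every other lattice contains the pentagon $N_5$ or the diamond $M_3$.

A pentagon stages a race between two events: an extra step takes place exactly if the first event precedes the second. We arrange that long chains are far more numerous than short ones. A random chain then wins nearly as many races as possible, and in doing so finds a large independent set of a graph.

A diamond does not change the length of a chain. In the situation of Figure~\ref{fig:tour}, the schedules through $\alpha$ and $\beta$ together have volume $|I||J|$, as if the two steps were independent. The route through $\gamma$ adds $\frac12|I\cap J|^2$. Overlap is rewarded, so the two windows attract each other. Windows that attract along the edges of a graph form clusters, and the best clustering is a minimum cut between three terminals.

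These two effects lead to the main result. In it, a lattice is given by a list of \emph{basic coalitions} and consists of all their unions. Every finite lattice has such a description.

\begin{theorem}[Main theorem: Shapley values on closed classes]\label{thm:main}
Let $\Ccal$ be a closed class. The input is a lattice $L\in\Ccal$, given by basic coalitions, and a $\Q^d$-valued function $v$, given by the list of its non-zero synergies $w(y)$.
\begin{enumerate}
\item \emph{Distributive classes}: If all members of $\Ccal$ are distributive, then a randomized algorithm returns every $\Sh_r(v)$ with error at most $\varepsilon\sum_y\|w(y)\|$, in any norm. It succeeds with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$.
\item \emph{All other classes}: Otherwise, fix any $0<\delta<1/2$. For $L\in\Ccal$ with exactly two roots $a,b$ and the unanimity game $\zeta_\top$ of the top element, it is NP-hard to distinguish
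\begin{align}
 \Sh_a(\zeta_\top)\ge 1-\delta\qquad\text{from}\qquad \Sh_a(\zeta_\top)\le\delta .
\end{align}
\end{enumerate}
\end{theorem}

In the second case the constant guess $1/2$ thus has the best worst-case error that a polynomial-time algorithm can achieve, unless $\mathrm{NP}=\mathrm{RP}$. The path counts themselves also distinguish the diamond from the pentagon. Write $\pi(L)$ for the number of maximal chains of $L$.

\begin{theorem}[Three regimes for path counts]\label{thm:count}
Fix a finite lattice $D$. The input is a generating set of a sublattice $L$ of $D^n$, with $n\ge2$. There are constants $c,C>0$, depending only on $D$, for which the following holds.
\begin{enumerate}
\item If $D$ is distributive, then $\pi(L)$ has a fully polynomial randomized approximation scheme (FPRAS).
\item If $D$ is modular but not distributive, then $\pi(L)$ can be approximated within a factor $2^{Cn}$ in deterministic polynomial time, and approximating it within $2^{cn}$ is NP-hard.
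\item If $D$ is not modular, then $1\le\pi(L)\le n^{Cn}$, and approximating $\pi(L)$ within $n^{cn}$ is NP-hard.
\end{enumerate}
\end{theorem}

The hard lattices in these theorems have nodes that are not joins of roots. Hardness persists on geometric lattices, where every node is such a join. The \emph{bond lattice} of a graph consists of the partitions of its vertices into connected blocks, and is the lattice of flats of its graphic matroid. A graph is \emph{split} if its vertices can be divided into a clique and an independent set.

\begin{theorem}[Geometric lattices]\label{thm:geometric}
The input is a connected split graph on $n$ vertices, with bond lattice $L$. For some $c>0$, approximating $\pi(L)$ within $2^{n^c}$ is NP-hard. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm approximates the values $\Sh_r(\zeta_\top)$ with additive error $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$.
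\end{theorem}

\paragraph{Conceptual framing}
The weak elements axiom reduces a unanimity game with two roots to a graph with three nodes. All the difficulty then sits in two edge multiplicities. The hardness therefore depends neither on linearity nor on exact proportionality. It affects every rule that satisfies the weak elements axiom and favours, by a fixed margin, a root with overwhelmingly more edges (Corollary~\ref{cor:weak}).

\paragraph{Contributions}
The distributive parts of Theorems~\ref{thm:main} and~\ref{thm:count} follow directly from known results. Our contribution is the rest of the classification. First, we give reductions of linear size to powers of the pentagon and of the diamond. Second, we show that diamonds can amplify any constant difference between shares until the shares are nearly $0$ and $1$. Third, we estimate path counts on modular lattices by a submodular optimization problem, which gives the matching algorithm. Finally, we treat geometric lattices.

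\paragraph{Related work}
Listing the non-zero synergies is a standard way to present a game, and it makes the classical Shapley value easy to compute \cite{DP}. Faigle and Kern \cite{FK} defined a value under precedence constraints by averaging over maximal chains, and showed that its exact computation is \#P-hard. Chain averages on arbitrary concept lattices appear in \cite{FGJO}. Counting the elements of a concept lattice is \#P-complete \cite{Kuz}.

The maximal chains of a distributive lattice are the linear extensions of a poset. Counting them is \#P-complete \cite{BW}, but there is an FPRAS \cite{DFK,KaKh}. Kahn and Kim \cite{KaKi} estimated their number within a single exponential factor by an entropy, using Stanley's chain polytope \cite{Sta}.

The closest work on non-distributive lattices is that of Leake, Lindberg and Oveis Gharan \cite{LLO}. They prove rapid mixing of a walk on the maximal chains of \emph{typical} modular lattices, which are defined by a condition on intervals of rank three. They also show that their spectral criterion fails on all other modular lattices, which does not exclude a different analysis or algorithm. Theorem~\ref{thm:main} excludes every polynomial-time sampler for general modular lattices, unless $\mathrm{NP}=\mathrm{RP}$. For matroids, a suitably weighted count of flags equals the number of no-broken-circuit bases, for which an FPRAS was recently given \cite{NBC}. Theorem~\ref{thm:geometric} concerns the unweighted count.

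Our reductions use several familiar devices: the hardness of three-terminal cuts \cite{DJPSY}, rounding at a random threshold as in \cite{CKR}, and the replication of gadgets to turn optimization into counting \cite{JVV}. The pentagon gadget is an instance of Day's interval doubling \cite{Day}. The algorithm relies on the linear programming theorem of Kolmogorov, Thapper and \v{Z}ivn\'y \cite{KTZ}.

\paragraph{Outline of the paper}
Section~\ref{sec:lattices} fixes the input model and treats distributive lattices. Sections~\ref{sec:pentagon} and~\ref{sec:diamond} make the two effects of Figure~\ref{fig:tour} precise, and Section~\ref{sec:amplify} constructs the amplifier. Section~\ref{sec:modular} contains the algorithm for modular lattices. Section~\ref{sec:assemble} combines these parts, and Section~\ref{sec:examples} gives applications and proves Theorem~\ref{thm:geometric}. A lemma on cuts is proved in the appendix.

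\section{Lattices and their presentations}\label{sec:lattices}

\begin{notation}
All lattices are finite, with bottom $\bot$ and top $\top$.
\begin{enumerate}
\item As in \cite{FJ}, the hierarchy of $L$ is the Hasse diagram of $L\setminus\{\bot\}$. The game $\zeta_\top$ has synergy $1$ at $\top$ and $0$ elsewhere, so $\Sh_r(\zeta_\top)=s(r|\top)=\pi(r,\top)/\pi(L)$.
\item Suppose that all maximal chains of $L$ have $N$ steps. A \emph{schedule} on $(0,T)$ is a maximal chain together with increasing times in $(0,T)$ for its steps. The schedules have total volume $\pi(L)T^N/N!$. Unless stated otherwise, $T=1$.
\item To approximate $X$ \emph{within a factor} $f$ is to output a number in $[X/f,fX]$. Logarithms are natural unless a base is shown.
\end{enumerate}
\end{notation}

\begin{remark}[Classical facts]\label{rem:facts}
We use the following results, all of which can be found in \cite{Gra}.
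\begin{enumerate}
\item A non-modular lattice has a sublattice $N_5$. A modular, non-distributive lattice has a sublattice $M_3$.
\item A distributive lattice is the lattice of down-sets of its poset of join-irreducibles.
\item A modular lattice is graded, with $\rk(x\vee y)+\rk(x\wedge y)=\rk x+\rk y$. Any two chains in it generate a distributive sublattice. It embeds in the product of its quotients by maximal congruences.
\end{enumerate}
\end{remark}

The next lemma connects our two input formats. Its first part is a form of the well-known fact that a sublattice of a product is determined by its projections onto pairs of coordinates \cite{BP}.

\begin{lemma}[Sublattices of products]\label{lem:pairs}
Let $L$ be a sublattice of a product of lattices of bounded size, with projections $L_i$ and $L_{ij}$ onto one and two coordinates. For $a\in L_i$ let $\mm(i,a)$ be the least $x\in L$ with $x_i\ge a$, and let $\varphi_{ij}(a)$ be its $j$-th coordinate.
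\begin{enumerate}
\item The maps $\varphi_{ij}$ preserve joins, every $x\in L$ equals $\bigvee_i\mm(i,x_i)$, and
\begin{align}
 L=\Big\{x\in\prod_iL_i \;\Big|\; x_j\ge\varphi_{ij}(x_i)\text{ for all }i\ne j\Big\}.\label{eq:pairs}
\end{align}
\item The elements $\mm(i,a)$, and a list of basic coalitions for $L$, can be computed in polynomial time from generators of $L$. The same holds if $L$ is given by constraints on pairs of coordinates, each of which is a sublattice containing the top pair.
\end{enumerate}
\begin{proof}
By definition $\mm(i,a\vee a')=\mm(i,a)\vee\mm(i,a')$, and the $i$-th coordinate of $\mm(i,a)$ is $a$. Every $x\in L$ satisfies the inequalities in \eqref{eq:pairs}. Any tuple $x$ that satisfies them equals $\bigvee_i\mm(i,x_i)$ and so lies in $L$.

Generators of $L$ project to generators of $L_{ij}$, and $L_{ij}$ determines $\varphi_{ij}$. Given constraints instead, start with $a$ in coordinate $i$ and the bottom elsewhere. Repeatedly raise a pair that violates a constraint to the least allowed pair above it. This ends at the least solution with $x_i\ge a$.

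Finally, the map $x\mapsto\{(i,b)\mid \bot_i\le b,\ x_i\not\le b\}$ is injective on $L$, sends $\bot$ to $\emptyset$ and turns joins into unions. The images of the $\mm(i,a)$ serve as basic coalitions.
\end{proof}
\end{lemma}

\begin{proposition}[Distributive lattices]\label{prop:distributive}
On distributive lattices given by basic coalitions, $\pi(y)$ and $s(r|y)$ have an FPRAS.
\begin{proof}
The join-irreducibles are the non-empty listed sets that are not unions of strictly smaller listed sets. Let $P_y$ be the poset of those contained in $y$. Then $\pi(y)$ counts the linear extensions of $P_y$. If $r\le y$, then $\pi(r,y)$ counts those of $P_y\setminus\{r\}$, and otherwise it is zero. Apply the FPRAS for linear extensions \cite{DFK,KaKh}.
\end{proof}
\end{proposition}

All our reductions start from the same problem.

\begin{theorem}[Berman and Karpinski \cite{BK}]\label{thm:gap}
There are rational constants $0<\xi_0<\xi_1<1$ with the following property. For graphs $F$ with $\nu$ vertices, maximum degree at most three and independence number $\ind(F)$, it is NP-hard to distinguish the \emph{yes case} $\ind(F)\ge\xi_1\nu$ from the \emph{no case} $\ind(F)\le\xi_0\nu$.
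\end{theorem}

From now on $F$ is such a graph. We assume that $\nu$ exceeds any constant that we need, since smaller instances can be solved directly.

\section{Path counts on powers of the pentagon}\label{sec:pentagon}

Let $h:N_5\to\{0,1\}^2$ be the lattice homomorphism with $h(0)=(0,0)$, $h(\alpha)=h(\alpha')=(1,0)$, $h(\beta)=(0,1)$ and $h(1)=(1,1)$.

\begin{definition}[Races]
Let $P$ be a poset of \emph{events}, together with a list of ordered pairs $e=(i,j)$ of distinct events, called \emph{races}. The associated lattice consists of the pairs $(S,(x_e)_e)$ in which $S$ is a down-set of $P$ and each $x_e\in N_5$ satisfies $h(x_e)=(\mathbf 1_{i\in S},\mathbf 1_{j\in S})$.
\end{definition}

Record $S$ by one coordinate in $\{0,1\}\subseteq N_5$ for each event. We then have a sublattice of a power of $N_5$, given by constraints as in Lemma~\ref{lem:pairs}. In an ordering of the events, a race $(i,j)$ is \emph{won} if $i$ comes before $j$.

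\begin{lemma}[Chains as words]\label{lem:words}
The maximal chains correspond to the words obtained from a linear extension of $P$ by inserting, for each won race $e=(i,j)$, one letter $e$ somewhere between $i$ and $j$.
\begin{proof}
Consider two kinds of move. The first raises one $x_e$ from $\alpha$ to $\alpha'$. The second adds to $S$ a minimal event $z$ of $P\setminus S$, and is allowed only if no race $(i,z)$ is at $\alpha$. It sets the races $(z,j)$ with $j\notin S$ to $\alpha$, and the other races at $z$ to the values forced by $h$. No element lies strictly between the two ends of a move.

Conversely, let $(S,x)<(S',x')$. If $S=S'$, a move of the first kind stays below $(S',x')$. Otherwise take $z$ minimal in $S'\setminus S$. If some race $(i,z)$ is at $\alpha$, raise it, and if not, add $z$. Again the move stays below $(S',x')$. So the moves are exactly the covering relations.
\end{proof}
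\end{lemma}

\begin{proposition}[Hardness for the pentagon]\label{prop:pentagon}
There is $c>0$ such that from $F$ one can compute in polynomial time a number $X>0$ and a sublattice $L$ of $N_5^n$, with $n=\Theta(\nu)$ and exactly two roots $a,b$, for which:
\begin{enumerate}
\item in the yes case, $\pi(L)\ge n^{cn}X$ and $s(a|\top)\ge1-n^{-cn}$;
\item in the no case, $\pi(L)\le X$ and $s(a|\top)\le n^{-cn}$.
\end{enumerate}
\begin{proof}
Put $\xi=(\xi_1-\xi_0)/3$, $K_1=\lfloor(\xi_0+2\xi)\nu\rfloor$ and $K_2=\lfloor\xi\nu\rfloor$. The events are $a,b,f_*$ and two events $f_v,g_v$ for every vertex $v$. Let $b$ lie below every other event except $a$, and impose
\begin{align}
 a<f_v,\qquad g_v<f_*,\qquad g_u<f_v\ \text{ whenever $u$ and $v$ are adjacent}.
\end{align}
The minimal events are $a$ and $b$. Take one race $(f_v,g_v)$ for each $v$, then $K_1$ copies of $(f_*,a)$, and $K_2$ copies of $(a,b)$.

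If the races of two adjacent vertices were both won, the events $f_u,g_u,f_v,g_v,f_u$ would occur in this order. So the vertices with won races are independent. If $(f_*,a)$ is won, then the word starts with $b$ and no other kind of race is won. Hence the words starting with $a$ and with $b$ have length at most
\begin{align}
 \Lambda_a=2\nu+3+\ind(F)+K_2,\qquad \Lambda_b=2\nu+3+\max\{\ind(F),K_1\},
\end{align}
respectively.

For a maximum independent set $U$, consider the following sequence of blocks:
\[
 \{g_v\}_{v\notin U},\quad\{f_v\}_{v\in U},\quad\text{the race letters of $U$},\quad\{g_v\}_{v\in U},\quad\{f_v\}_{v\notin U},\quad f_* .
\]
It can be preceded by $a$, the $K_2$ race letters and $b$. It can also be preceded by $b,a$. A third valid pattern consists of $b$, all $g_v$, $f_*$, the $K_1$ race letters, $a$, and all $f_v$. Each pattern has at most nine blocks, and the letters within a block can be permuted freely. Therefore $\pi(r,\top)\ge\Lambda_r!/9^{\Lambda_r}$ for $r\in\{a,b\}$. The alphabet has $O(\nu)$ letters, so
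\begin{align}
 \log\pi(r,\top)=\Lambda_r\log\nu+O(\nu).
\end{align}

Let $\Lambda=2\nu+3+\lfloor\xi_1\nu\rfloor$. In the yes case $\Lambda_a$ exceeds both $\Lambda_b$ and $\Lambda$ by at least $\xi\nu-1$. In the no case both $\Lambda_b-\Lambda_a$ and $\Lambda-\Lambda_b$ are at least $\xi\nu-1$. Take $X=\nu^\Lambda$.
\end{proof}
\end{proposition}

\section{Path counts on powers of the diamond}\label{sec:diamond}

All maximal chains of a modular lattice have the same length, so the previous argument has no analogue here. We use the attraction between time windows instead.

\begin{definition}[Networks]\label{def:network}
A \emph{network} $\Ncal$ is a poset $P$ of events with a list of \emph{ties}. A tie $e$ consists of two pairs of events $i^-<i^+$ and $j^-<j^+$. The lattice $L(\Ncal)$ consists of the pairs $(S,(x_e)_e)$ in which $S$ is a down-set of $P$ and each $x_e\in M_3$ satisfies
\begin{equation}\label{eq:tie}
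\begin{aligned}
 i^-\notin S&\implies x_e\le\beta, &\qquad i^+\in S&\implies x_e\ge\alpha,\\
 j^-\notin S&\implies x_e\le\alpha, & j^+\in S&\implies x_e\ge\beta.
\end{aligned}
\end{equation}
The \emph{length} $N$ of the network is $|P|$ plus twice the number of ties.
\end{definition}

Each condition in \eqref{eq:tie} defines a sublattice of $\{0,1\}\times M_3$ containing the top pair. So $L(\Ncal)$ is a sublattice of $M_3^n$ for some $n\le N$, and Lemma~\ref{lem:pairs} applies.

\begin{lemma}[Path counts as integrals]\label{lem:integral}
The maximal chains of $L=L(\Ncal)$ have $N$ steps, and the roots correspond to the minimal events. Moreover,
\begin{align}
 \frac{\pi(L)}{N!}=\int\prod_e\Big(|I_e||J_e|+\tfrac12|I_e\cap J_e|^2\Big)\,dt,\label{eq:integral}
\end{align}
where $t$ ranges over the order-preserving maps $P\to(0,1)$, and $I_e=(t_{i^-},t_{i^+})$, $J_e=(t_{j^-},t_{j^+})$. For a root $a$, the same integral with $t_a$ fixed to $0$ equals $\pi(a,\top)/(N-1)!$.
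\begin{proof}
Follow a linear extension of $P$, joining $\alpha$ to $x_e$ directly after $i^-$ and joining $\beta$ directly after $j^-$. This chain of $L$ has $N$ steps. Since $L$ is modular, all its maximal chains have $N$ steps. They are therefore the maximal chains of $\{0,1\}^P\times\prod_eM_3$ that lie in $L$. The first step is an event, because $S=\emptyset$ forces every $x_e$ to be $0$.

Once the times of the events are fixed, the ties can be scheduled independently. Let $x_e$ move at times $\tau<\tau'$. By \eqref{eq:tie}, the route through $\alpha$ is valid exactly if $\tau\in I_e$ and $\tau'\in J_e$. The route through $\beta$ is valid exactly if $\tau\in J_e$ and $\tau'\in I_e$. These two have total volume $|I_e||J_e|$. The route through $\gamma$ is valid exactly if $\tau,\tau'\in I_e\cap J_e$. This proves \eqref{eq:integral}. For the last claim, schedule only the $N-1$ steps after $a$.
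\end{proof}
\end{lemma}

Let $H$ be a multigraph with terminals $\tau_0,\tau_1,\tau_2$. A \emph{labelling} maps the vertices to $\{0,1,2\}$ and sends $\tau_i$ to $i$. It \emph{cuts} the edges whose ends have different labels. Let $\opt$ be the least number of cut edges. We need hard instances in which a single vertex reveals the answer.

\begin{lemma}[Three-terminal cuts with a switch]\label{lem:cuts}
There is a constant $0<\delta_0\le1$ such that the following can be computed from $F$ in polynomial time: a multigraph $H$ with three terminals, $m=\Theta(\nu)$ edges and no loops or isolated vertices, a non-terminal $\sigma$ of degree at least $\delta_0m$, and an integer $b_0$, for which:
\begin{enumerate}
\item in the yes case, $\opt\le b_0-\delta_0m$, and every labelling that does not give $\sigma$ the label $1$ cuts at least $\opt+\delta_0m$ edges;
\item in the no case, $\opt=b_0$, and every labelling that does not give $\sigma$ the label $2$ cuts at least $\opt+\delta_0m$ edges.
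\end{enumerate}
\begin{proof}
See Appendix~\ref{app:cuts}.
\end{proof}
\end{lemma}

\begin{proposition}[Hardness for the diamond]\label{prop:diamond}
There are a constant $c>0$ and an integer $Q$ such that the following can be computed from $F$ in polynomial time: a network of length $N=\Theta(\nu)$ with lattice $L$, a root $a$, a number $X>0$ and an integer $1\le j\le Q-2$, for which:
\begin{enumerate}
\item in the yes case, $\pi(L)\ge2^{cN}X$ and $1/Q\le s(a|\top)\le j/Q$;
\item in the no case, $\pi(L)\le X$ and $(j+1)/Q\le s(a|\top)\le1-1/Q$.
\end{enumerate}
\begin{proof}
Take $H,\sigma,b_0$ from Lemma~\ref{lem:cuts}, and write $d_v$ for the degrees in $H$. Every vertex will receive a time window. The windows of the terminals will be held at three positions, while the others stay short but slide almost freely. None of the constants chosen below depends on $F$.

\emph{Step 1: potentials.} Put $\kappa=\log(3/2)$ and $\eta=\kappa\delta_0/10$. Choose an integer $Y\ge4$, and then an integer $R\ge2Y$, such that
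\begin{align}
 \frac{2\kappa}{Y-2}\le\eta,\qquad -2R\log\Big(1-\frac{Y^2}{R^2}\Big)\le\frac\eta4.\label{eq:constants}
\end{align}
Let $\ell=1/(2R+1)$. A window $I=(I^-,I^+)\subseteq(0,1)$ has position $z(I)=I^-/\ell-R$ and relative length $\lambda(I)=|I|/\ell$. Put $(z_0,z_1,z_2)=(0,Y,-Y)$, and let $W_i$ be the window with position $z_i$ and relative length $1$. With $\phi(x)=x-1-\log x\ge0$, define
\begin{align}
 \Delta_i(I)=(R+z_i)\,\phi\Big(\frac{I^-}{\ell(R+z_i)}\Big)+\phi(\lambda(I))+(R-z_i)\,\phi\Big(\frac{1-I^+}{\ell(R-z_i)}\Big).
\end{align}
Then $\Delta_i(W_i)=0$. The non-logarithmic terms cancel, so
\begin{align}
 e^{-\Delta_i(I)}=\text{(a rational constant)}\cdot(I^-)^{R+z_i}\,|I|\,(1-I^+)^{R-z_i}.\label{eq:monomial}
\end{align}

Give each vertex $v$ the potential $U_v=B_v\Delta_{i(v)}$. For a non-terminal take $B_v=2$ and $i(v)=0$. For $v=\tau_i$ take $i(v)=i$, and a constant integer $B_v\ge2$ so large that $U_v(I)\ge\kappa$ whenever $|z(I)-z_i|>1$. Since $2\phi(2)>\kappa$, every vertex has $U_v(I)\ge\kappa$ whenever $\lambda(I)>2$. By \eqref{eq:constants}, non-terminals have $U_v(W_i)\le\eta/4$ for all $i$.

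For two windows put
\begin{align}
 \psi(I,J)=\kappa-\log\Big(1+\frac{|I\cap J|^2}{2|I||J|}\Big)\in[0,\kappa].
\end{align}
This is $0$ for equal windows and $\kappa$ for disjoint ones. By continuity there is a small $\rho\in(0,1)$ with the following property: if all arguments are among the $W_i$, then moving their endpoints by at most $\rho/2$ changes each $U_v$ and $\psi$ by at most $\eta/6$. Finally choose an integer $K$ with $K\eta\ge1$ and $e^{-K\eta}\le\rho^4$.

\emph{Step 2: the network.} The poset is a disjoint union of chains, one for each vertex $v$. The chain of $v$ has two marked events $v^-<v^+$. Below, between and above them it has
\begin{align}
 k_v:=Kd_vB_v(R+z_{i(v)}),\qquad Kd_v(B_v-1),\qquad Kd_vB_v(R-z_{i(v)})
\end{align}
further events, respectively. For every edge $uv$ add $K$ ties between $u^-<u^+$ and $v^-<v^+$. The length is $N=\Theta(m)$.

A chain of $k$ unmarked events in a time span of length $x$ has volume $x^k/k!$. The ties of an edge $uv$ contribute $(\frac32|I_u||I_v|)^Ke^{-K\psi(I_u,I_v)}$, where $I_v$ is the window between $v^-$ and $v^+$. By \eqref{eq:integral} and \eqref{eq:monomial},
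\begin{align}
 \pi(L)=A\int e^{-K\Ecal},\qquad \Ecal=\sum_vd_vU_v(I_v)+\sum_{uv\in E(H)}\psi(I_u,I_v).\label{eq:energy}
\end{align}
Here $A$ is a positive rational computable in polynomial time. The integral is over the endpoints of all windows, a domain of volume at most $1$.

\emph{Step 3: energy and cuts.} Take an optimal labelling and put $I_v=W_i$ when $v$ has label $i$. Then $\Ecal\le\kappa\,\opt+\eta m/2$. Moving all endpoints by at most $\rho/2$ adds at most $3m\cdot\eta/6$. These configurations have volume $\rho^{2|V(H)|}\ge\rho^{4m}$, so
\begin{align}
 \int e^{-K\Ecal}\ge e^{-K(\kappa\,\opt+2\eta m)}.\label{eq:lower}
\end{align}

Conversely, let any windows be given. Call $v$ \emph{bad} if $U_v(I_v)\ge\kappa$. Draw $\vartheta$ uniformly from $(1,Y-1)$. Label a non-terminal $1$ if its position exceeds $\vartheta$, label it $2$ if its position is below $-\vartheta$, and label it $0$ otherwise. The prescribed label of a terminal that is not bad obeys the same rule.

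At most $\Ecal/\kappa$ edges have a bad end or disjoint windows. On any other edge the windows meet and have relative length at most $2$, so their positions $z,z'$ differ by at most $2$. Its labels cannot be $1$ and $2$, so it is cut only if $\vartheta$ lies between $|z|$ and $|z'|$. This has probability at most $2/(Y-2)\le\eta/\kappa$. Therefore
\begin{align}
 \Ecal\ \ge\ \kappa\,\Ex_\vartheta[\text{number of cut edges}]-\eta m\ \ge\ \kappa\,\opt-\eta m.\label{eq:round}
\end{align}
Let $\Omega$ be the set of configurations with $z(I_\sigma)<Y/2$ in the yes case, and with $z(I_\sigma)>-Y/2$ in the no case. On $\Omega$, the vertex $\sigma$ misses its optimal label whenever $\vartheta\ge Y/2$, which has probability $1/2$. Lemma~\ref{lem:cuts} and the first inequality of \eqref{eq:round} give
\begin{align}
 \Ecal\ge\kappa\,\opt+\tfrac12\kappa\delta_0m-\eta m=\kappa\,\opt+4\eta m\qquad\text{on }\Omega.\label{eq:wrong}
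\end{align}

\emph{Step 4: the path count.} By \eqref{eq:lower}, $\pi(L)\ge Ae^{-K\kappa b_0+8K\eta m}$ in the yes case. By \eqref{eq:round}, $\pi(L)\le Ae^{-K\kappa b_0+K\eta m}$ in the no case. The ratio of these bounds is at least $e^{7m}$. Take for $X$ a rational between the second bound and twice that bound.

\emph{Step 5: the share.} Let $\langle\cdot\rangle$ denote the mean under the density proportional to $e^{-K\Ecal}$. Fixing the lowest event of the chain of $v$ at time $0$ replaces $(I_v^-)^{k_v}/k_v!$ by its derivative. By Lemma~\ref{lem:integral}, this root has share
\begin{align}
 \frac{k_v}{N}\Big\langle\frac1{I_v^-}\Big\rangle\ \ge\ \frac{d_v}{N}.\label{eq:share}
\end{align}
Let $a$ be the root of the chain of $\sigma$. As $d_\sigma\ge\delta_0m$ and $\sum_{v\ne\sigma}d_v\ge m$, both $s(a|\top)$ and $1-s(a|\top)$ are bounded below by a positive constant.

By \eqref{eq:monomial}, $1\le1/I_\sigma^-\le Ce^{U_\sigma}\le Ce^{\Ecal}$ for a constant $C$. With \eqref{eq:lower} and \eqref{eq:wrong} we obtain
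\begin{align}
 \langle\mathbf 1_\Omega\rangle\le\Big\langle\frac{\mathbf 1_\Omega}{I^-_\sigma}\Big\rangle
 \le Ce^{-(K-1)(\kappa\,\opt+4\eta m)+K(\kappa\,\opt+2\eta m)}\le Ce^{-m},
\end{align}
where the last step uses $\opt\le m$, $\kappa+4\eta\le1$ and $K\eta\ge1$. Put
\begin{align}
 p_{\rm yes}=\frac{k_\sigma}{N\ell(R+Y/2)},\qquad p_{\rm no}=\frac{k_\sigma}{N\ell(R-Y/2)}.
\end{align}
By \eqref{eq:share}, $s(a|\top)\le p_{\rm yes}+o(1)$ in the yes case and $s(a|\top)\ge p_{\rm no}-o(1)$ in the no case. The difference $p_{\rm no}-p_{\rm yes}$ is at least a positive constant, because $k_\sigma/N$ is. Also $p_{\rm no}\le1$, because $k_\sigma\le2KRm$, $N\ge8KRm$ and $\ell(R-Y/2)\ge1/4$. Choose $Q$ so large that $p_{\rm no}-p_{\rm yes}\ge4/Q$ and $1/Q\le s(a|\top)\le1-1/Q$ always hold, and take $j=\lceil Qp_{\rm yes}\rceil+1$.
\end{proof}
\end{proposition}

\section{Amplifying shares on powers of the diamond}\label{sec:amplify}

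Proposition~\ref{prop:diamond} separates the two cases by a small constant and uses many roots. We now add a few events and one tie underneath many copies of a network. This changes the share by an explicit function, which we then iterate.

\begin{definition}[Sides, bias and stacking]\label{def:stack}
Let $\Ncal$ be a network of length $N$ whose minimal events are divided into \emph{sides} $1$ and $2$. Its \emph{bias} is the sum of the shares $s(r|\top)$ over side $1$.

For integers $k_1,k_2\ge1$, the \emph{$(k_1,k_2)$-stack} of $\Ncal$ consists of $N$ disjoint copies of $\Ncal$ and two new chains
\begin{align}
 a_1<\dots<a_{k_1}<y_1,\qquad b_1<\dots<b_{k_2}<y_2.
\end{align}
In every copy, the minimal events of side $i$ are placed above $y_i$. One new tie joins the pairs $a_{k_1}<y_1$ and $b_{k_2}<y_2$. The stack has exactly two minimal events, and its sides are $\{a_1\}$ and $\{b_1\}$.
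\end{definition}

\begin{lemma}[The bias of a stack]\label{lem:stack}
Fix $k_1,k_2\ge1$ and $c>0$, and put $k=k_1+k_2$ and $\theta=k_1/k$. If $\Ncal$ has bias $p\in[c,1-c]$, then its stack has bias $\Phi_{k_1,k_2}(p)+o(1)$, where
\begin{align}
 \Phi_{k_1,k_2}(p)=p+(\theta-p)\frac{\omega(p)}{1+\omega(p)},\qquad \omega(p)=\binom{k}{k_1}p^{k_1+1}(1-p)^{k_2+1}.
\end{align}
The error tends to zero as $N\to\infty$, uniformly over all such networks.
\begin{proof}
Write $q=1-p$. For $x\in(0,1)^2$, let $G(x)$ be the probability that in a uniformly random schedule of $L(\Ncal)$ all minimal events of side $i$ occur after time $x_i$, for $i=1,2$. Put $\bar x=\max(x_1,x_2)$.

In a random schedule the chain is uniform and independent of the times, which are the order statistics of $N$ uniform variables. Its first step is on side $1$ with probability $p$. Two steps occur before $\bar x$ with probability at most $N^2\bar x^2$. Hence
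\begin{align}
 G(x)&=1-N(px_1+qx_2)+O(N^2\bar x^2),\\
 G(x)&\le1-c\big(1-(1-\bar x)^N\big)\le e^{-\frac c2\min(N\bar x,1)}.
\end{align}
Substitute $x=u/N^2$. For fixed $u$, the first estimate gives $G(x)^N=e^{-pu_1-qu_2}+o(1)$. Since $\bar u\le N^2$, the second gives
\begin{align}
 G(x)^N\le e^{-\frac c2\min(\bar u,\sqrt{\bar u})}.\label{eq:dominate}
\end{align}

Suppose that $y_1,y_2$ occur at times $x_1,x_2$. The other new events and the new tie then have volume
\begin{align}
 g_{k_1,k_2}(x)=\frac{x_1^{k_1+1}x_2^{k_2+1}}{(k_1+1)!\,(k_2+1)!}+\binom{k}{k_1}\frac{\min(x_1,x_2)^{k+2}}{(k+2)!}.
\end{align}
The first term comes from the routes through $\alpha$ and $\beta$. On the route through $\gamma$, the $k$ events are shuffled and then followed by both steps of the tie, which gives the second term. Fixing $a_1$ at time $0$ replaces $g_{k_1,k_2}$ by $g_{k_1-1,k_2}$. The stack has length $N^2+k+4$, so by Lemma~\ref{lem:integral} its bias is
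\begin{align}
 \frac1{N^2+k+4}\cdot\frac{\int g_{k_1-1,k_2}(x)\,G(x)^N\,dx}{\int g_{k_1,k_2}(x)\,G(x)^N\,dx}.
\end{align}

The two functions $g$ are homogeneous of degrees $k+1$ and $k+2$. After the substitution, dominated convergence with \eqref{eq:dominate} shows that the bias is $\hat g_{k_1-1,k_2}/\hat g_{k_1,k_2}+o(1)$ uniformly, where
\begin{align}
 \hat g_{k_1,k_2}=\int_{(0,\infty)^2}g_{k_1,k_2}(u)\,e^{-pu_1-qu_2}\,du=\frac1{p^{k_1+2}q^{k_2+2}}+\binom{k}{k_1}\frac1{pq}.
\end{align}
Here we used that the minimum of independent exponential variables with rates $p$ and $q$ has rate $1$. Since $\binom{k-1}{k_1-1}=\theta\binom{k}{k_1}$, the ratio equals $(p+\theta\omega(p))/(1+\omega(p))$.
\end{proof}
\end{lemma}

Each $\Phi_{k_1,k_2}$ is a continuous map of $(0,1)$ to itself. It moves points towards $\theta$ without passing $\theta$. For large $k$, distant points move much more slowly than nearer ones, and this lets us separate them.

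\begin{lemma}[Separating two intervals]\label{lem:separate}
Let $0<p_0<p_1<1$ and $0<\delta<1/2$. Some composition of maps $\Phi_{k_1,k_2}$ sends $(0,p_0]$ into $(0,\delta)$ and $[p_1,1)$ into $(1-\delta,1)$.
\begin{proof}
We claim that whenever $p_0<p_0'<p_1<p_1'<1$, some composition sends $(0,p_0]$ into $(0,p_0']$ and $[p_1,1)$ into $[p_1',1)$.

Fix a rational $\theta\in(p_1',1)$, and take $k$ such that $k_1=\theta k$ is an integer. Let $\omega_+$ be the minimum of $\omega$ on $[p_1,p_1']$, and let $\omega_-$ be its supremum on $(0,p_0']$. We have $\omega\le1$. The function $p^\theta(1-p)^{1-\theta}$ increases strictly on $(0,\theta)$, so $\omega_-/\omega_+\to0$ as $k\to\infty$.

The interval $[p_1',1)$ is mapped into itself, and a point of $[p_1,p_1']$ moves up by at least $(\theta-p_1')\omega_+/2$. So $T=\lceil2/((\theta-p_1')\omega_+)\rceil$ iterations send $[p_1,1)$ into $[p_1',1)$. A point of $(0,p_0']$ moves by at most $\omega_-$, and $T\omega_-\le p_0'-p_0$ for large $k$. This proves the claim.

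Apply the claim with $p_1'>1-\delta/2$. Exchanging $k_1$ and $k_2$ conjugates $\Phi_{k_1,k_2}$ by $p\mapsto1-p$, so the mirror image of the claim also holds. It gives a further composition that sends $(0,p_0']$ into $(0,\delta)$ and keeps $[p_1',1)$ inside $(1-\delta,1)$.
\end{proof}
\end{lemma}

\begin{proposition}[Hardness for the diamond with two roots]\label{prop:amplified}
Fix $0<\delta<1/2$. From $F$ one can compute in polynomial time a network with exactly two roots $a,b$ such that $s(a|\top)\le\delta$ in the yes case and $s(a|\top)\ge1-\delta$ in the no case.
\begin{proof}
Start with the network of Proposition~\ref{prop:diamond}, with the distinguished root on side $1$ and all other roots on side $2$. For each of the finitely many values of $j$, fix a composition from Lemma~\ref{lem:separate} with $p_0=j/Q$, $p_1=(j+1)/Q$ and $\delta/2$ in place of $\delta$. Form the corresponding stacks one after another.

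The initial bias lies in $[1/Q,1-1/Q]$, and the successive images of this interval are compact subsets of $(0,1)$. By Lemma~\ref{lem:stack} and uniform continuity on compact sets, the final bias is within $o(1)$ of the image of the initial bias. The number of stacks is bounded by a constant, and each takes the length from $N$ to $N^2+O(1)$.
\end{proof}
\end{proposition}

\section{Approximating path counts on modular lattices}\label{sec:modular}

We now show that the factor $2^{cn}$ obtained from the diamond has the right order. In this section $D$ is a fixed modular lattice, and $L$ is a sublattice of $D^n$ with at least two elements. Constants depend only on $D$.

\begin{lemma}[Normal form]\label{lem:normal}
In polynomial time, $L$ can be represented as a sublattice of a product $\prod_iS_i$ with surjective projections, so that the following holds. The $S_i$ are non-trivial modular lattices from a fixed finite list, the sum $N$ of their ranks is $O(n)$, and the maximal chains of $L$ are the maximal chains of the product that lie in $L$.
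\begin{proof}
Replace each projection $L_i\subseteq D$ by its quotients by maximal congruences. By Remark~\ref{rem:facts} this embeds $L$ in a product of $O(n)$ simple lattices $S_i$. The kernel $\Theta_i$ of $L\to S_i$ is a maximal congruence. We have $\Theta_i=\Theta_j$ exactly if the projection onto these two coordinates is the graph of a bijection. Keep one coordinate for each kernel.

Let $y$ cover $x$ in $L$, and let $i\ne j$. The congruence $\Theta_i\vee\Theta_j$ identifies all elements. So there is a sequence from $x$ to $y$ whose consecutive terms are related by $\Theta_i$ or $\Theta_j$. Applying $z\mapsto(z\vee x)\wedge y$ gives such a sequence inside $\{x,y\}$. Thus $x_i=y_i$ or $x_j=y_j$, and a cover changes exactly one coordinate, say $i$. If some $z\in L$ had $x_i<z_i<y_i$, then $(z\vee x)\wedge y$ would lie strictly between $x$ and $y$. By surjectivity, covers of $L$ are therefore covers of the product. Surjectivity also shows that $L$ contains the bottom and top of the product.
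\end{proof}
\end{lemma}

We use this representation from now on, with the maps $\varphi_{ij}$ of Lemma~\ref{lem:pairs}. The idea is to give each coordinate a lower and an upper bound at every time, so that the coordinates can move independently between their bounds.

\begin{definition}[Corridors]\label{def:corridor}
Let $T=2N$. A \emph{corridor} consists, for each $i$, of two weakly increasing sequences $(x^i_t)_{t=0}^T$ and $(y^i_t)_{t=0}^T$ from the bottom to the top of $S_i$, such that
\begin{align}
 x^i_t\le y^i_t,\qquad x^j_{t-1}\ge\varphi_{ij}(y^i_t)\qquad(1\le t\le T,\ j\ne i).\label{eq:corridor}
\end{align}
For $1\le s,t\le T$ put
\begin{align}
 n^i_{s,t}=\rk(y^i_s\wedge x^i_t)-\rk(y^i_{s-1}\wedge x^i_t)-\rk(y^i_s\wedge x^i_{t-1})+\rk(y^i_{s-1}\wedge x^i_{t-1}).
\end{align}
The \emph{width} of the corridor is $W=\prod_i\prod_{s\le t}(t-s+1)^{n^i_{s,t}}$.
\end{definition}

\begin{remark}[Meaning of the exponents]\label{rem:bars}
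Extend the two sequences in $S_i$ to maximal chains. They generate a distributive sublattice of the same rank $h_i$ as $S_i$. This is the lattice of down-sets of a poset $Q_i$ with $h_i$ elements, and rank is cardinality. For $q\in Q_i$ let $b(q)$ be the first $s$ with $q\in y^i_s$, and let $d(q)$ be the first $t$ with $q\in x^i_t$. Both maps preserve order, and $b(q)\le d(q)$. Then $n^i_{s,t}$ counts the $q$ with $b(q)=s$ and $d(q)=t$, as in the usual proof of the Jordan--H\"older theorem. In particular, the exponents are non-negative, vanish for $s>t$, and have total sum $N$.
\end{remark}

\begin{theorem}[Path counts via corridors]\label{thm:corridor}
Corridors exist, and their largest width $W^*$ satisfies $C^{-N}W^*\le\pi(L)\le C^NW^*$ for a constant $C$.
\begin{proof}
\emph{Lower bound.} Fix a corridor and a coordinate $i$. Choose distinct times $\tau(q)\in(b(q)-1,d(q))$ for $q\in Q_i$. Suppose that $q<q'$ but $\tau(q)>\tau(q')$. Exchanging these two times keeps both in their ranges, because $b$ and $d$ preserve order. It also reduces the number of inversions relative to a fixed linear extension of $Q_i$. So every choice can be permuted into an order-preserving one, and the order-preserving choices have volume at least
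\begin{align}
 \frac1{h_i!}\prod_{q\in Q_i}\big(d(q)-b(q)+1\big).
\end{align}
Each of them is a schedule of $S_i$ that stays in $[x^i_{t-1},y^i_t]$ during the time span $(t-1,t)$, for every $t$.

Choose such a schedule for every $i$. Outside a null set all times are distinct. During $(t-1,t)$ the combined state $z$ satisfies $z_j\ge x^j_{t-1}\ge\varphi_{ij}(y^i_t)\ge\varphi_{ij}(z_i)$, so $z\in L$ by \eqref{eq:pairs}. Hence $\pi(L)T^N/N!\ge W/\prod_ih_i!$. As $N!/T^N\ge(2e)^{-N}$ and the $h_i$ are bounded, the lower bound follows.

\emph{Upper bound.} A maximal chain of $L$ projects to a maximal chain $C_i$ of each $S_i$. There are $2^{O(N)}$ families $(C_i)$. Fix the most frequent one, and identify a point of $\prod_iC_i$ with the set of steps taken to reach it. Then $L\cap\prod_iC_i$ is closed under unions and intersections and contains a maximal chain of subsets of the $N$ steps. It is therefore the family of down-sets of a partial order $P$ on the steps. Thus $\pi(L)\le2^{O(N)}e(P)$, where $e(P)$ counts linear extensions.

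We recall an argument from \cite{KaKi}. The non-negative vectors on $P$ with sum at most $1$ along every chain form a polytope of volume $e(P)/N!$ \cite{Sta}. Let $(\ell_q)$ maximize the product of the coordinates on it. By first-order optimality the polytope lies in the simplex $\{z\ge0\mid\sum_qz_q/\ell_q\le N\}$. Comparing volumes gives $e(P)\le\prod_qN\ell_q$.

Put $k_q=\lceil N\ell_q\rceil$. Let $d(q)$ be the largest sum of these numbers along a chain ending at $q$, and put $b(q)=d(q)-k_q+1$. Then $1\le b(q)\le d(q)\le T$, and $q<q'$ implies $d(q)<b(q')$. Define
\begin{align}
 x_t=\{q\mid d(q)\le t\},\qquad y_t=\{q\mid b(q)\le t\}.
\end{align}
Everything strictly below a member of $y_t$ lies in $x_{t-1}$. So every set between $x_{t-1}$ and $y_t$ is a down-set and belongs to $L$. In particular, $L$ contains the tuple that agrees with $y_t$ in coordinate $i$ and with $x_{t-1}$ elsewhere. This gives \eqref{eq:corridor}. Since $\rk(y^i_s\wedge x^i_t)$ counts the steps of $C_i$ in $y_s\cap x_t$, this corridor has width $\prod_qk_q\ge e(P)$.
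\end{proof}
\end{theorem}

A function $f$ from a power of a lattice to $\Q\cup\{\infty\}$ is \emph{submodular} if $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$. On a fixed finite lattice, the minimum of a sum of tabulated submodular functions equals the value of its basic linear programming relaxation \cite[Corollary~6 and Section~3.2]{KTZ}. It can therefore be computed in polynomial time.

\begin{proposition}[Computing the width]\label{prop:algorithm}
The number $\log_2W^*$ can be computed with additive error at most $N$ in deterministic polynomial time.
\begin{proof}
Let $g:\Z\to\Q$ interpolate $\log_2$ linearly between consecutive powers of two, with $g(k)=k-1$ for $k\le2$. It is concave, and $|g(k)-\log_2k|\le1$ for $k\ge1$. By Remark~\ref{rem:bars} it suffices to maximize
\begin{align}
 f=\sum_i\sum_{s,t=1}^Tn^i_{s,t}\,g(t-s+1)
\end{align}
over all corridors. Expand the $n^i_{s,t}$. For $1\le s,t<T$ and $k=t-s+1$, the term $\rk(y^i_s\wedge x^i_t)$ has coefficient $2g(k)-g(k-1)-g(k+1)\ge0$. Every other term is a constant or a multiple of the rank of a single variable, and is submodular with either sign.

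The function $-\rk(x\wedge y)$ is submodular on $S_i^2$. Indeed, with $z=x\wedge y$ and $z'=x'\wedge y'$,
\begin{align}
 \rk\big((x\vee x')\wedge(y\vee y')\big)+\rk(z\wedge z')\ \ge\ \rk(z\vee z')+\rk(z\wedge z')=\rk z+\rk z'.
\end{align}
Each condition in Definition~\ref{def:corridor} involves at most two variables. It defines a sublattice, because the $\varphi_{ij}$ preserve joins. It can thus be written as a submodular function with values $0$ and $\infty$. Finally, embed all $S_i$ in one fixed lattice, the product of the list in Lemma~\ref{lem:normal}, and extend all functions by $\infty$. Minimizing $-f$ over corridors is now a problem of polynomial size to which \cite{KTZ} applies.
\end{proof}
\end{proposition}

\section{Shapley values on closed classes of lattices}\label{sec:assemble}

We can now combine the preceding sections.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a distributive class, use Proposition~\ref{prop:distributive} to estimate the shares at all listed nodes with relative error $\varepsilon$. Repetition makes all estimates correct simultaneously with probability at least $3/4$. Insert them into \eqref{eq:shapley}.

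Any other closed class contains $N_5$ or $M_3$, and hence all sublattices of its powers. Apply Proposition~\ref{prop:pentagon}, or Proposition~\ref{prop:amplified} with the two roots exchanged. Lemma~\ref{lem:pairs} supplies the basic coalitions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
The first part follows from Lemma~\ref{lem:pairs} and Proposition~\ref{prop:distributive}. In the second part, Theorem~\ref{thm:corridor} and Proposition~\ref{prop:algorithm} give the algorithm. As $D$ contains $M_3$, Proposition~\ref{prop:diamond} gives the hardness. In the third part $D$ contains $N_5$, and Proposition~\ref{prop:pentagon} applies. For the upper bound, a chain of $L$ has fewer than $n|D|$ steps, and each step is a join with one of the at most $n|D|$ elements $\mm(i,a)$.
\end{proof}

The weak elements axiom of \cite{FJ} allows non-root nodes of zero synergy to be removed, with the paths through them replaced by parallel edges. It suffices to transfer the hardness to other rules.

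\begin{corollary}[Other rules with the weak elements property]\label{cor:weak}
Let $\Psi$ be a real-valued attribution rule on directed acyclic multigraphs that is invariant under isomorphism and satisfies the weak elements axiom. Consider two roots $a,b$ joined to one leaf by $p$ and $q$ parallel edges, and let $f(p,q)$ be the payoff of $a$ in the unanimity game of the leaf. Suppose that there are constants $M>1$ and $u<u'$ such that
\begin{align}
 f(p,q)\le u\ \text{ if }q\ge Mp,\qquad f(p,q)\ge u'\ \text{ if }p\ge Mq.
\end{align}
Then, on every closed class with a non-distributive member, approximating $\Psi_a(\zeta_\top)$ with additive error $(u'-u)/3$ is NP-hard.
\begin{proof}
On a lattice with two roots, the axiom gives $\Psi_a(\zeta_\top)=f(\pi(a,\top),\pi(b,\top))$. Apply Theorem~\ref{thm:main} with $\delta=1/(M+1)$.
\end{proof}
\end{corollary}

\begin{corollary}[Sampling maximal chains]
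Let $\Ccal$ be a closed class with a non-distributive member, and fix $\varepsilon<1/2$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm takes basic coalitions for $L\in\Ccal$ and samples a maximal chain within total variation distance $\varepsilon$ of uniform.
\begin{proof}
Take $\delta<1/2-\varepsilon$ in Theorem~\ref{thm:main}. The first step of a sample decides the case correctly with probability at least $1-\delta-\varepsilon>1/2$. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.
\end{proof}
\end{corollary}

\section{Examples, applications and corner cases}\label{sec:examples}

\begin{example}[The closure assumption is needed]
In the lattice of all partitions of a set, the interval below $y$ is the product of the partition lattices of its blocks. A uniform maximal chain starts inside the block $B$ with probability $(|B|-1)/\rk y$. By symmetry, a pair $r\subseteq B$ has share $s(r|y)=2/(|B|\rk y)$. So a particular family of non-distributive lattices can have explicit shares.
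\end{example}

\begin{example}[Composition series]
The diamond is the lattice of subspaces of $\F_2^2$. Given a network of length $N$, take a summand $\F_2$ for each event and a summand $\F_2^2$ for each tie. A subspace of the direct sum $\F_2^N$ is invariant under all projections onto summands exactly if it is a sum of subspaces of the summands.

Each remaining condition is invariance under a map of rank one. A precedence $i<j$ corresponds to the isomorphism from summand $j$ to summand $i$. The first row of \eqref{eq:tie} corresponds to a map from summand $e$ to summand $i^-$ with kernel $\beta$, and a map from summand $i^+$ to summand $e$ with image $\alpha$. The second row is analogous. So $L(\Ncal)$ is a lattice of submodules. By Proposition~\ref{prop:diamond}, for some $c>0$ it is NP-hard to approximate within $2^{cN}$ the number of composition series of a module given by $N\times N$ matrices over $\F_2$.
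\end{example}

Our last application concerns partitions into connected blocks.

\begin{proof}[Proof of Theorem~\ref{thm:geometric}]
We may assume that $F$ has an edge. Subdivide every edge of $F$ twice. The result is triangle-free and has vertex cover number $\chi=\nu+|E(F)|-\ind(F)$ \cite{Pol}. Let $H$ be the graph whose vertices are the edges of the subdivision, two being adjacent if they are disjoint. In a triangle-free graph, pairwise intersecting edges have a common vertex. So $H$ has chromatic number $\chi$. It has $k=O(\nu)$ vertices and $m\ge1$ edges.

Take a clique on the vertices of $H$. For each edge $uv$ of $H$ add $K$ new vertices adjacent only to $u$ and $v$. This graph is connected and split, and its bond lattice $L$ has rank $N=k-1+Km$.

The new vertices are pairwise non-adjacent. Hence a step in $L$ either merges two blocks that meet the clique, which is always allowed, or attaches a single new vertex to the block of one of its neighbours. A schedule thus induces a maximal chain of partitions of the clique, with times $t_1<\dots<t_{k-1}$. Let $t_{uv}$ be the time at which $u$ and $v$ enter the same block. A new vertex for $uv$ has two possible moves before $t_{uv}$ and one afterwards, so it contributes volume $1+t_{uv}$. Therefore
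\begin{align}
 Z:=\frac{\pi(L)}{N!\,2^{Km}}=\sum_{\text{chains}}\ \int_{0<t_1<\dots<t_{k-1}<1}\ \prod_{uv\in E(H)}\Big(\frac{1+t_{uv}}2\Big)^K dt,
\end{align}
where the sum has at most $k^{2k}$ terms.

After the merge at time $t=t_{k-\chi+1}$ there are only $\chi-1$ blocks, so some edge of $H$ has $t_{uv}\le t$. The integrand is then at most $e^{-K(1-t)/2}$. Another $\chi-2$ merges follow, so
\begin{align}
 Z\le k^{2k}\int_0^\infty e^{-Kx/2}\frac{x^{\chi-2}}{(\chi-2)!}\,dx=k^{2k}(2/K)^{\chi-1}.
\end{align}
For a lower bound, take one chain through an optimal colouring. Let its first $k-\chi$ times lie in $(0,1/2)$ and the others in $(1-1/(Km),1)$, where $K\ge2$. The integrand is at least $1/2$ there, so
\begin{align}
 Z\ge\frac{(Km)^{-(\chi-1)}}{2^{k-\chi+1}(k-\chi)!\,(\chi-1)!}.
\end{align}
Thus $\log Z=-(\chi-1)\log K+O(\nu\log\nu)$, uniformly in $K$. Take $K=\nu^A$ for a sufficiently large constant $A$. The resulting bounds on $\pi(L)$ in the yes and no cases are then separated by a factor of at least $e^\nu$. The graph has $\nu^{O(1)}$ vertices, which proves the first claim.

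For the second claim we use self-reduction \cite{JVV}. A connected graph on $n$ vertices has at most $n^2$ edges, so some root has share at least $n^{-2}$. Estimate all shares with additive error $n^{-4}/10$, and choose the root $r$ with the largest estimate. Its share is then known with relative error at most $n^{-2}$. We have $\pi(L)=\pi([r,\top])/s(r|\top)$. The interval $[r,\top]$ is the bond lattice of the graph with the edge $r$ contracted, which is again connected and split. Iterating with the same accuracy, and with small failure probabilities, approximates $\pi(L)$ within a constant factor. By the first claim this implies $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\section{Conclusion}

Among classes of lattices closed under sublattices and products, known synergies can be distributed efficiently by the path uniform rule exactly in the distributive ones, unless $\mathrm{NP}=\mathrm{RP}$. In every other such class it is NP-hard to tell which of two players receives almost the whole payoff. For path counts on sublattices of powers of a fixed lattice, the distributive, modular and non-modular cases give three different orders of approximation.

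The results have some limits. The positive part of Theorem~\ref{thm:main} assumes that the synergies are listed, and does not address the cost of finding them from evaluations of $v$. The hardness holds under either form of access, since $\zeta_\top$ is trivial to evaluate. For the diamond, the degree of the polynomial in the reduction depends on $\delta$. We have not determined the best constants in Theorem~\ref{thm:count}, and its algorithm needs $D$ to be fixed. It would be useful to know which further classes, not closed under both operations, share the tractability of the typical modular lattices of \cite{LLO}.

\appendix

\section{Three-terminal cuts with a switch}\label{app:cuts}

Three-terminal cuts are known to be hard to approximate \cite{DJPSY}. We give a direct reduction because we also need the vertex $\sigma$.

\begin{proof}[Proof of Lemma~\ref{lem:cuts}]
Read labels modulo three. Every non-terminal will have a \emph{type} $i$, and its \emph{proper} labels are $i$ and $i+1$. The vertices of $F$ have type $0$, and $\sigma$ has type $1$. Orient $F$ arbitrarily and put $T=\lceil(\xi_0+\xi_1)\nu/2\rceil$. We first add the following \emph{core edges}.
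\begin{enumerate}
\item For each arc $uv$, take new vertices $g$ of type $1$ and $g'$ of type $2$, and the four edges $ug$, $gg'$, $g'v$ and $u\tau_0$.
\item Join $\sigma$ to every vertex of $F$ by one edge, and to $\tau_2$ by $T$ parallel edges.
\end{enumerate}
Then join each non-terminal of type $i$ and core degree $d$ to each of $\tau_i$ and $\tau_{i+1}$ by $2d$ further edges. There are $\Theta(\nu)$ edges in total, and no loops or isolated vertices.

Changing an improper label into a proper one restores $2d$ edges and cuts at most $d$, so it saves at least $d$. In particular, a labelling that gives $\sigma$ the label $0$ cuts at least $\opt+\nu$ edges. When the label of $\sigma$ is fixed to $1$ or $2$, we may minimize over proper labellings. All of these cut the same number of non-core edges.

In a proper labelling let $S$ be the set of vertices of $F$ with label $1$. Consider the four edges of an arc $uv$.
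\begin{itemize}
\item The edge $u\tau_0$ is uncut exactly if $u\notin S$.
\item The edge $ug$ is uncut exactly if $u\in S$ and $g$ has label $1$.
\item The edge $gg'$ is uncut exactly if $g$ and $g'$ both have label $2$.
\item The edge $g'v$ is uncut exactly if $v\notin S$ and $g'$ has label $0$.
\end{itemize}
So the best labels for $g,g'$ leave one of the four edges uncut if $u,v\in S$, and two otherwise. At $\sigma$, the number of uncut core edges is $|S|$ for label $1$ and $T$ for label $2$.

Let $e(S)$ count the edges of $F$ inside $S$. The maximum of $|S|-e(S)$ is $\ind(F)$, since deleting one end of each such edge leaves an independent set. Hence there is an easily computed integer $c_0$ such that the least cut is
\begin{align}
 c_0-\ind(F)\ \text{ if $\sigma$ has label $1$},\qquad c_0-T\ \text{ if $\sigma$ has label $2$}.
\end{align}
Put $b_0=c_0-T$. In the yes case $\ind(F)-T$ is at least $(\xi_1-\xi_0)\nu/2-1$, and in the no case the same bound holds for $T-\ind(F)$. Since $m=\Theta(\nu)$ and $\sigma$ has degree at least $\nu$, the lemma holds for a sufficiently small constant $\delta_0$.
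\end{proof}

\end{document}
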